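# The limits of adaptive novelty detection under Markov dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaDetect procedure of Marandon, Lei, Mary and Roquain controls the false discovery rate (FDR) with any permutation-invariant learner, provided the null measurements are exchangeable. We determine how far this guarantee extends to a class of time series. The nulls form a stationary, exponentially mixing Markov chain, the maximal correlation between a measurement and its two neighbours is bounded away from one, and the calibration and test samples have sizes of order $m$. Let $w$ be the factor by which knowing both neighbours multiplies the density of a measurement. The worst case over learners and novelties is governed by $m\,\mathbb P(w>m)$, up to logarithmic factors inside and outside the probability. The guarantee survives asymptotically for rejection sets much larger than this number. Whenever this number is large, there are novelties and a learner for which AdaDetect makes at least about that many discoveries, all false. For a $d$-dimensional Gaussian autoregression with coefficient $\rho\to0$ and $d\rho^2\sim c\log m$, the worst-case FDR is asymptotically at most the nominal level if $c<3-2\sqrt2$, and tends to one if $c>3-2\sqrt2$. We also find the critical constant for every fixed $\rho\in(0,1)$.

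## 1. Introduction

### 1.1 Novelty detection along a time series

We observe a record made of three consecutive parts:

- a training sample of $k$ typical measurements, each with distribution $P_0$;
- a calibration sample of $\ell$ further typical measurements;
- a test sample of $m$ measurements, some of which may be novelties.

AdaDetect (Marandon et al., 2024) learns a score from the training sample and the *unordered* union of the other two. It then applies the Benjamini–Hochberg (BH) algorithm to conformal $p$-values. If the nulls are exchangeable given the novelties, the FDR is controlled whatever the learner does, because the unordered sample does not reveal which nulls are being tested.

Serial dependence can reveal this. Take the overlapping windows $(U_i,U_{i+1})$ of an i.i.d. uniform sequence, with no novelties and $k\ge1$. A learner can start from the last training point, follow the overlaps, and use position in time as its score. Every test $p$-value is then $1/(\ell+1)$, so the FDR equals one at any level $\alpha\ge1/(\ell+1)$. Yet this sequence is 1-dependent. Mixing alone is therefore not enough, and we ask what is.

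### 1.2 Existing results

FDR control with conformal $p$-values was established by Bates et al. (2023) and Mary and Roquain (2022). Scores fitted on the pooled sample were introduced by Yang et al. (2021) and Marandon et al. (2024), and studied further by Gazin et al. (2024). These results require exchangeability, which allows equicorrelated noise but not autoregressive noise. Zhao and Sun (2023) allow structured hidden states, but require pairwise exchangeability of the null test and calibration scores.

For conformal prediction, Oliveira et al. (2024) and Barber and Pananjady (2025) bound the loss of coverage by mixing coefficients. Their scores are fixed in advance or fitted on an initial segment. The example above rules out such a bound for AdaDetect.

| | Score sees the pooled sample | Assumption on the nulls | Criterion |
|---|---|---|---|
| Bates et al. | no | i.i.d. | FDR |
| Marandon et al. | yes | exchangeable | FDR |
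| Oliveira et al.; Barber and Pananjady | no | mixing | coverage |
| This paper | yes | Markov (Assumptions 1 and 2) | asymptotic FDR |

*Table 1. Settings covered by different guarantees.*

Unordered samples have been compared with i.i.d. ones through global distances, by de Bernardini et al. (2018) for Markov chains and by Han and Niles-Weed (2024) for independent heterogeneous variables. We use instead a multiplicative comparison for a single point, accurate on events of probability $1/m$. It has the form of privacy amplification by shuffling (Balle et al., 2019). Turning approximate swap invariance into an FDR bound is in the spirit of Barber et al. (2020).

### 1.3 Contributions

All our results concern the Markov model of Assumptions 1 and 2.

- In Section 3, we show that a randomly chosen null can be replaced by a fresh draw from $P_0$ at little cost, even given the unordered remaining sample. This yields an FDR bound for every learner.
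- In Section 4, we construct, for *every* chain in the model, novelties and a learner which show that the condition for this bound to be useful is necessary up to logarithmic factors. Fixed scores are not subject to this limit.
- In Section 5, we obtain sharp phase transitions for Gaussian autoregressions, at every polynomial scale $m^a$, $0\le a<1$, of the number of discoveries.

## 2. Preliminaries

### 2.1 Notation

Put $n=k+\ell$ and $L=\log m$, with $m\ge3$. The record is $Z_1,\dots,Z_{n+m}\in\mathbb R^d$. The test indices $\{1,\dots,m\}$ are split into deterministic sets $\mathcal H_0$ of nulls and $\mathcal H_1$ of novelties. We write $m_0=|\mathcal H_0|$ and $\pi_0=m_0/m$. Braces around measurements denote multisets.

**Assumption 1.** There are a stationary Markov chain $(W_i)_{i\in\mathbb Z}$ with marginal $P_0$ and an independent random element $\xi$ such that $Z_i=W_i$ for $i\le n$ and for $i\in n+\mathcal H_0$. The novelties are a measurable function of $(W_i)_{i\in n+\mathcal H_1}$ and $\xi$.

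This covers mean shifts $Z_i=W_i+\mu_i$, as well as novelties independent of the chain. The chain and its dimension may depend on $m$.

### 2.2 Criteria

For a rejection set $R\subset\{1,\dots,m\}$ and a real number $1\le r\le m$, let
$$\mathrm{FDR}_r=\mathbb E\left[\frac{|R\cap\mathcal H_0|}{|R|\vee r}\right].$$
The usual FDR is $\mathrm{FDR}_1$, and $\mathrm{FDR}\le\mathrm{FDR}_r+\mathbb P(0<|R|<r)$. The parameter $r$ lets us ask how large a list of discoveries must be before it can be trusted.

### 2.3 AdaDetect

A *learner* builds a measurable score $g:\mathbb R^d\to\mathbb R$ from $(Z_1,\dots,Z_k)$, the multiset $\{Z_{k+1},\dots,Z_{n+m}\}$ and $\xi$. With $S_i=g(Z_i)$, AdaDetect applies BH at a fixed level $\alpha\in(0,1)$ to
$$p_j=\frac{1+\#\{k<i\le n:S_i\ge S_{n+j}\}}{\ell+1},\qquad 1\le j\le m.$$
Let $N_{\rm cal}(x)$ and $N_{\rm test}(x)$ count the calibration and test scores that are at least $x$. Equivalently, $R=\{j:S_{n+j}\ge\hat x\}$, where $\hat x$ is the smallest $x\in\{S_{k+1},\dots,S_{n+m}\}$ satisfying
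$$\frac{1+N_{\rm cal}(x)}{\ell+1}\le\frac{\alpha N_{\rm test}(x)}m.\tag{1}$$
If there is no such $x$, then $R$ is empty.

For a given chain and sample sizes, $\mathrm{FDR}^*_r$ denotes the supremum of $\mathrm{FDR}_r$ over all learners, all $\mathcal H_1$ and all novelties allowed by Assumption 1. For an i.i.d. chain, the guarantee of Marandon et al. reads $\mathrm{FDR}_1^*\le\alpha$.

## 3. FDR control

### 3.1 Measuring dependence

Let $T_i=(W_{i-1},W_{i+1})$, with distribution $\nu$. Let $\lambda$ be the maximal correlation between $W_0$ and $T_0$, that is, the supremum of the correlations between their square-integrable functions. Let $\beta(j)$ be the total variation distance between the law of $(W_0,W_j)$ and $P_0\otimes P_0$.

**Assumption 2.** For a constant $C_0\ge2$,
$$m/C_0\le\ell\le C_0m,\qquad\lambda\le1-1/C_0,\qquad\beta(j)\le m^{C_0}e^{-j/C_0}\quad(j\ge1).$$

Below, $C$ and all implicit constants depend only on $C_0$, which stays fixed as $m\to\infty$.

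Let $w$ be the density of the law of $(T_0,W_0)$ with respect to $\nu\otimes P_0$. If that law has a singular part, set $w=\infty$ on a null set carrying it. Our results depend on the tail
$$\tau(x)=\mathbb P\big(w(T_0,W_0)>x\big).$$
The mean of $\log w(T_0,W_0)$ is the mutual information between one measurement and all the others, a counterpart of the erasure entropy of Verdú and Weissman (2008).

### 3.2 A replacement property

**Theorem 3.1.** *Let the chain satisfy Assumption 2, with $m$ large enough in terms of $C_0$. Let $A\subset\mathbb Z$ satisfy $m/L^2\le|A|\le\ell+m$. Take $I$ uniform on $A$ and $\widetilde W\sim P_0$, with $I$, $\widetilde W$, $\xi$ and the chain independent. Put*
$$\mathcal O=\big(\{W_i:i\in A,\ i\ne I\},\ (W_i)_{i\notin A},\ \xi\big),\qquad\delta=L^2\tau(m/L^{16})+m^{-3}.$$
*Then every measurable $F$ with values in $[0,1]$ satisfies*
$$\mathbb EF(W_I,\mathcal O)\le(1+C/L)\,\mathbb EF(\widetilde W,\mathcal O)+C\delta,$$
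*and the same holds with $W_I$ and $\widetilde W$ interchanged.*

The proof is in Section A.1. A fresh point need not fit between the neighbours of $W_I$. We therefore fill the gap with another sample point that does fit, then fill the gap left by that point, and so on. After $O(L^2)$ moves the gap can be anywhere, and the fresh point finds a place. None of the moves changes $\mathcal O$. Moving a gap in this way is borrowed from Markov chains on near-perfect matchings (Jerrum and Sinclair, 1989).

### 3.3 An FDR bound for every learner

**Theorem 3.2.** *Under Assumptions 1 and 2, AdaDetect with any learner satisfies, for all $1\le r\le m$,*
$$\mathrm{FDR}_r\le\alpha\pi_0+\frac CL+\frac{CL^2\,m\,\tau(m/L^{16})}r.$$

The proof is in Section A.2. For example, if $w\le m^{0.99}$, then $\mathrm{FDR}\le\alpha\pi_0+o(1)$ with no condition on the number of discoveries. Each measurement may then share information of order $\log m$ with its neighbours.

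## 4. Lower bound

### 4.1 Novelties can expose their neighbours

A recognisable novelty is known to be a test point. A null that fits unusually well between two such novelties is then very likely a test point too.

**Theorem 4.1.** *Consider any chain satisfying Assumption 2 with $\tau(mL)>0$, and any integer $1\le s\le m/4$. There are $s+1$ novelties, given by deterministic mean shifts, and a deterministic learner such that*
$$\mathbb P\Big(R\subset\mathcal H_0\ \text{ and }\ |R|\ge\tfrac12s\,\tau(mL)\Big)\ge1-\frac C{\alpha L}-\frac C{\alpha s\,\tau(mL)}.$$

The proof is in Section B.1. The learner thresholds the information density $\log w$, a classical decoding rule also used for database alignment by Dai et al. (2019). Theorem 3.2 and Theorem 4.1 with $s=\lfloor m/4\rfloor$ give the following.

**Corollary 4.2.** *Under Assumption 2, let $m\to\infty$, with $r=r_m\in[1,m]$.*

*(i) If $L^2m\,\tau(m/L^{16})/r\to0$, then $\limsup\mathrm{FDR}_r^*\le\alpha$.*

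*(ii) If $m\,\tau(mL)/r\to\infty$, then $\mathrm{FDR}_r^*\to1$.*

The two conditions match up to logarithmic factors for each sequence of chains, and not only for a least favourable one.

### 4.2 Comparison with fixed scores

**Proposition 4.3.** *Under Assumptions 1 and 2, if $g$ is fixed in advance, then $\mathrm{FDR}_r\le\alpha\pi_0+Cr^{-1/5}$ for all $1\le r\le m$.*

The proof, a standard variance argument, is in Section B.2. This bound does not involve $w$. For $r\to\infty$, the failure in Corollary 4.2(ii) is thus caused by learning the score.

## 5. Gaussian autoregression

Marandon et al. illustrate their guarantee with equicorrelated Gaussian noise, for which it holds in every dimension. Consider instead the stationary chain
$$W_{i+1}=\rho_mW_i+\sqrt{1-\rho_m^2}\,\varepsilon_{i+1},\qquad\varepsilon_i\ \text{i.i.d. }\mathcal N(0,I_d).\tag{2}$$
For $0<\rho<1$, put $\lambda_\rho=\sqrt{2\rho^2/(1+\rho^2)}$ and
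$$\psi_\rho(\theta)=-\frac{\theta\log(1-\lambda_\rho^2)+\log(1-\theta^2\lambda_\rho^2)}{2\rho^2}\qquad(|\theta|<1/\lambda_\rho),$$
with $\psi_\rho=\infty$ elsewhere. Let $\psi_0(\theta)=\theta(1+\theta)$, the limit as $\rho\to0$. Define
$$c^*(\rho,a)=\sup_{\theta>0}\frac{\theta+a-1}{\psi_\rho(\theta)}.$$

**Theorem 5.1.** *In model (2), let $m\to\infty$ with $\ell\asymp m$, $0<\rho_m\to\rho\in[0,1)$ and $d\rho_m^2/\log m\to c\in[0,\infty)$. Fix $a\in[0,1)$ and put $r=m^a$.*

*(i) If $c<c^*(\rho,a)$, then $\mathrm{FDR}_r\le\alpha\pi_0+o(1)$, uniformly over learners and novelties.*

*(ii) If $c>c^*(\rho,a)$, then $\mathrm{FDR}_r\to1$ for some learner and a vanishing proportion of mean-shift novelties.*

*Moreover, $c^*(0,a)=(\sqrt{2-a}-\sqrt{1-a})^2$. In particular, when $\rho_m\to0$, the critical value for the usual FDR is $3-2\sqrt2$.*

The proof is in Section C.

**Remark 5.2.** Part (i) holds far from exchangeability. For any $c>0$, exchanging two distant nulls changes the law of the record by a total variation distance tending to one. Indeed, $\langle W_i,W_{i+1}\rangle/\sqrt d$ has diverging mean and bounded variance.

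**Remark 5.3.** As $a\to1$, the boundary approaches the point where the mutual information $\mathbb E\log w$ equals $\log m$. For $\rho_m\to0$ this is $c=1$. The usual FDR breaks down in a dimension about $5.8$ times smaller, because a few unusually predictable nulls suffice. The tail of $w$, rather than the mutual information, determines the threshold.

## 6. Conclusion and discussion

For the chains considered here, the guarantee of AdaDetect for arbitrary learners extends well beyond exchangeability. Up to logarithmic factors, it stops when the record contains nulls that their neighbours single out among $m$ candidates.

### 6.1 Limitations

- The learner of Theorem 4.1 is designed from the law of the chain. We make no claim that a particular standard classifier fails at the same point.
- The lower bound concerns AdaDetect applied to the whole record. Thinning changes the chain: keeping every $h$-th point of (2) replaces $\rho_m$ by $\rho_m^h$.
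- We have not optimised the powers of $\log m$. Theorem 3.2 locates the transition but is not a practical numerical bound.

### 6.2 Other future work

The thresholds are worst cases over novelties, and may be larger when the novelties are independent of the chain. It would also be useful to remove the condition $\lambda<1$, which excludes overlapping windows.

## References

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2.

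Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS*.

de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* 128.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* 18.

Johnson, W. B., Schechtman, G. and Zinn, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13.

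Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52. arXiv:2208.06685.

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Stat.* 16.

Oliveira, R. I., Orenstein, P., Ramos, T. and Romano, J. V. (2024). Split conformal prediction and non-exchangeable data. *J. Mach. Learn. Res.* 25.

Verdú, S. and Weissman, T. (2008). The information lost in erasures. *IEEE Trans. Inform. Theory* 54.

Yang, C.-Y., Lei, L., Ho, N. and Fithian, W. (2021). BONuS: Multiple multivariate testing with a data-adaptive test statistic. Preprint.

Zhao, Z. and Sun, W. (2023). False discovery rate control for structured multiple testing: asymmetric rules and conformal q-values. arXiv:2311.15322.

---

# Supplementary material

We may assume that $m$ is large, since the FDR and probability bounds are otherwise trivial after enlarging $C$. We use three standard consequences of the Markov property; see Bradley (2005) for the last two.

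- If $A$ is finite and contains no two consecutive integers, then given $(W_i)_{i\notin A}$, the $W_i$, $i\in A$, are independent, and each has its conditional law given $T_i$.
- The joint law of $(W_i)_{i\le0}$ and $(W_i)_{i\ge j}$ is within $\beta(j)$ of the product of their laws in total variation.
- The maximal correlation between these two sequences is at most $\lambda^j$.

## A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

Set
$$K=m/L^{16},\quad\epsilon=1/L,\quad q=3L,\quad\sigma=(1-1/C_0)^{4/q},\quad t=\lceil4L/(1-\sigma)\rceil.$$
Then $1-\sigma\asymp1/L$ and $t\asymp L^2$. By Assumption 2, there is an integer $h\ge3$ with $h=O(L^3)$ such that
$$(\ell+m)\,m^{t+1}\beta(j)\le m^{-3}\qquad\text{for all }j\ge h-2.\tag{3}$$

List $A$ in increasing order and deal its elements cyclically into $h$ classes. Given its class, $I$ is uniform on that class, and $\mathcal O$ is a function of the analogous variable for the class. It therefore suffices to treat a set $A$ whose elements are at least $h$ apart, with $|A|\ge m/(CL^5)$.

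Let $b=w$ on $\{w\le K\}$ and $b=0$ elsewhere, and let $\gamma_i=\mathbf 1\{w(T_i,W_i)\le K\}$. The conditional law of $W_i$ given $T_i$, restricted to $\{\gamma_i=1\}$, is $b(T_i,u)P_0(du)$. In particular, $\int b(T_i,u)P_0(du)\le1$.

**Step 1: an exact identity.** For distinct $i_0,\dots,i_t\in A$, define
$$\Xi(i_0,\dots,i_t)=\prod_{j=0}^t\gamma_{i_j}\,b(T_{i_j},W_{i_{j+1}}),\qquad\text{where }W_{i_{t+1}}:=\widetilde W.$$
Write $\mathcal O_i$ for the value of $\mathcal O$ when $I=i$. Condition on $\xi$ and on all $W_i$ with $i\notin\{i_0,\dots,i_t\}$, and omit these variables from the arguments of $F$. The conditional expectation of $\Xi(i_0,\dots,i_t)F(W_{i_0},\mathcal O_{i_0})$ is
$$\int F(u_0,\{u_1,\dots,u_t\})\prod_{j=0}^tb(T_{i_j},u_j)\,b(T_{i_j},u_{j+1})\ P_0^{\otimes(t+2)}(du).$$
The substitution $u_j\leftrightarrow u_{t+1-j}$ shows that this is also the conditional expectation of $\Xi(i_t,\dots,i_0)F(\widetilde W,\mathcal O_{i_t})$.

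Let $\Xi$ be the average of $\Xi(i_0,\dots,i_t)$ over the tuples with $i_0=I$. Averaging over all tuples gives
$$\mathbb E[\Xi\,F(W_I,\mathcal O)]=\mathbb E[\Xi\,F(\widetilde W,\mathcal O)].\tag{4}$$
We will prove
$$\mathbb E(|\Xi-1|-\epsilon)_+\le(2t+2)\tau(K)+2m^{-3}.\tag{5}$$
This implies $|\mathbb E[\Xi G]-\mathbb EG|\le\epsilon\,\mathbb EG+C\delta$ for every random variable $G\in[0,1]$. Applied to both sides of (4), it proves both inequalities of the theorem.

**Step 2: independent layers.** The variable $\Xi$ lies in $[0,m^{t+1}]$ and depends only on $I$, $\widetilde W$ and the pairs $(T_i,W_i)$, $i\in A$. By (3), replacing these pairs by i.i.d. copies changes the left side of (5) by at most $m^{-3}$. We make this replacement and fix $I$.

We use the averaging device of Hoeffding (1963). Take disjoint sets $A_1,\dots,A_t\subset A\setminus\{I\}$, each of size $s=\lfloor(|A|-1)/t\rfloor\ge m/(CL^7)$. Define
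$$\widehat{\mathsf B}_jf=\frac1s\sum_{i\in A_j}\gamma_if(W_i)\,b(T_i,\cdot),\qquad f_0=b(T_I,\cdot),\qquad f_j=\widehat{\mathsf B}_jf_{j-1}.$$
Then $\Xi$ is the average of $\gamma_If_t(\widetilde W)$ over all choices of $A_1,\dots,A_t$. By convexity, it suffices to show, for a fixed choice, that
$$\mathbb E\big(|\gamma_If_t(\widetilde W)-1|-\epsilon\big)_+\le(2t+2)\tau(K)+m^{-3}.\tag{6}$$

**Step 3: restoring the truncated mass.** Define $\Pi f=\int f\,dP_0$ and
$$\mathsf Bf(u)=\iint f(v)b(x,v)b(x,u)\,\nu(dx)P_0(dv),\qquad\mathsf Pf(u)=\mathbb E\big[\mathbb E(f(W_0)\mid T_0)\mid W_0=u\big].$$
For fixed $f\ge0$, we have $\mathbb E\widehat{\mathsf B}_jf=\mathsf Bf$ and $0\le\mathsf Bf\le\mathsf Pf$ almost everywhere. The Markov operator $\mathsf P$ preserves $P_0$, so $\mathsf P$ and $\mathsf B$ are contractions on every $L^v(P_0)$, $v\ge1$.

The operator $\mathsf P^j-\Pi$ has norm at most $\lambda^{2j}$ on $L^2(P_0)$ and at most $2$ on $L^\infty(P_0)$. Riesz–Thorin interpolation gives
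$$\|\mathsf P^j-\Pi\|_{L^q\to L^q}\le2\sigma^j\qquad(j\ge0).\tag{7}$$

Set $\bar f_0=f_0$ and
$$\bar f_j=\widehat{\mathsf B}_j\bar f_{j-1}+(\mathsf P-\mathsf B)\bar f_{j-1}=\mathsf P\bar f_{j-1}+e_j,\qquad e_j=(\widehat{\mathsf B}_j-\mathsf B)\bar f_{j-1}.$$
Let $M_j=\Pi\bar f_j$. By induction, $0\le f_j\le\bar f_j$. Also $M_0\le1$ and $\mathbb EM_t=\mathbb EM_0$. Hence
$$|\gamma_If_t(\widetilde W)-1|\le|\bar f_t(\widetilde W)-M_0|+D,\qquad D=(\bar f_t-\gamma_If_t)(\widetilde W)+1-M_0\ge0,\tag{8}$$
where
$$\mathbb ED=1-\int\prod_{j=0}^tb(x_j,u_j)\,b(x_j,u_{j+1})\ \nu^{\otimes(t+1)}(dx)\,P_0^{\otimes(t+2)}(du).$$
Consider the chain $u_0,x_0,u_1,\dots,x_t,u_{t+1}$ that starts from $P_0$ and alternates between the two conditional laws of $(T_0,W_0)$. The integral is the probability that $w\le K$ on all its $2t+2$ consecutive pairs. Each pair has the law of $(T_0,W_0)$, so
$$\mathbb ED\le(2t+2)\tau(K).\tag{9}$$

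**Step 4: the error made in one layer.** Write $|f|_v$ for the $L^v(P_0)$ norm. For a random function put $\|f\|=(\mathbb E|f|_q^q)^{1/q}$, treating scalars as constant functions. We use Rosenthal's inequality in the following form (Johnson et al., 1985): for i.i.d. $X_i$ and $q\ge2$, with an absolute constant $C$,
$$\Big(\mathbb E\Big|\frac1s\sum_{i=1}^s(X_i-\mathbb EX_i)\Big|^q\Big)^{1/q}\le Cq\Big(s^{-1/2}(\mathbb EX_1^2)^{1/2}+s^{1/q-1}(\mathbb E|X_1|^q)^{1/q}\Big).\tag{10}$$
We claim that, with $\eta=Cq\sqrt{K/s}=O(L^{-7/2})$,
$$\|e_j\|\le\eta\|\bar f_{j-1}\|,\qquad\|M_j-M_{j-1}\|\le\eta\big(\|M_{j-1}\|+\|\bar f_{j-1}\|/K\big).\tag{11}$$

Condition on $T_I$ and the earlier layers, and put $f=\bar f_{j-1}$. For the first claim, fix $u$ and apply (10) to $X_i=\gamma_if(W_i)b(T_i,u)$. For $v\in\{2,q\}$ we have $\mathbb EX_i^v\le K^{v-1}\mathsf B(f^v)(u)$. Take the $L^q(P_0)$ norm in $u$. Since $\mathsf B$ contracts $L^{q/2}(P_0)$ and $L^1(P_0)$, the result is at most
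$$Cq\big((K/s)^{1/2}+(K/s)^{1-1/q}\big)|f|_q\le\eta|f|_q.$$

For the second claim, $M_j-M_{j-1}=\Pi e_j$ is a centred average of i.i.d. variables lying in $[0,f(W_i)]$. Splitting $f$ at the level $e|f|_q$ and using $s\le e^q$ gives
$$|f|_2^2\le e|f|_q|f|_1+e^{2-q}|f|_q^2\le e|f|_q|f|_1+e^2|f|_q^2/s.$$
By (10), the conditional $q$-norm of $\Pi e_j$ is therefore at most
$$Cq\Big(\sqrt{|f|_1|f|_q/s}+|f|_q/s\Big)\le\eta\big(|f|_1+|f|_q/K\big).$$
Since $|f|_1=M_{j-1}$, removing the conditioning proves (11).

**Step 5: accumulating the errors.** Put $z_j=\|M_j\|+\|\bar f_j\|/K$. Then $z_0\le2$, and (11) gives $z_j\le(1+2\eta)z_{j-1}$. Since $t\eta=O(L^{-3/2})$, we have $z_j\le3$ for all $j\le t$. In particular, $\|M_t-M_0\|\le3t\eta$.

Next,
$$\bar f_j-M_j=(\mathsf P^j-\Pi)f_0+\sum_{i=1}^j(\mathsf P^{j-i}-\Pi)e_i.$$
By (7) and (11), the numbers $x_j=\|\bar f_j-M_j\|$ satisfy
$$x_j\le y_j:=2\sigma^jK+2\eta\sum_{i=1}^j\sigma^{j-i}(x_{i-1}+3).$$
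It follows that $y_j\le(\sigma+2\eta)y_{j-1}+6\eta$. For large $m$ we have $\sigma+2\eta\le1-(1-\sigma)/2$, so the choice of $t$ gives $x_t\le2Km^{-2}+6t\eta$. Consequently,
$$\|\bar f_t-M_0\|\le2/m+9t\eta\le\epsilon/e.$$
As $(|x|-\epsilon)_+\le\epsilon(|x|/\epsilon)^q$, we obtain
$$\mathbb E\big(|\bar f_t(\widetilde W)-M_0|-\epsilon\big)_+\le e^{-q}=m^{-3}.$$
Together with (8) and (9), this proves (6), and hence the theorem. ∎

### A.2 Proof of Theorem 3.2

**Swapping two nulls.** Partition the calibration and null test positions into sets $A,A'$, each of size at least $m/L^2$. Draw $I\in A$ and $J\in A'$ uniformly and independently. Let $\mathcal O$ consist of the two multisets indexed by $A\setminus\{I\}$ and $A'\setminus\{J\}$, the chain outside $A\cup A'$, and $\xi$.

Apply Theorem 3.1 to $A$ and then to $A'$, absorbing the other index and any fresh draw into $\xi$. This replaces $(W_I,W_J)$ by two independent fresh draws. These can be exchanged without changing the joint law, and two more applications put the original variables back. Thus, for $0\le F\le1/r$,
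$$\mathbb EF(W_I,W_J,\mathcal O)\le(1+C/L)\,\mathbb EF(W_J,W_I,\mathcal O)+C\delta/r.\tag{12}$$

**The case $m_0\ge m/L^2$.** Take $A=n+\mathcal H_0$ and $A'=\{k+1,\dots,n\}$, and let $F=\mathbf 1\{I-n\in R\}/(|R|\vee r)$. By the invariance of the learner and Assumption 1, $F$ is a function of $(W_I,W_J,\mathcal O)$, and the swap leaves $g$ unchanged. Also, $\mathrm{FDR}_r=m_0\mathbb EF$.

We use a deterministic form of the leave-one-out argument of Marandon et al. Let $v_0,\dots,v_\ell$ be $S_I$ and the calibration scores. Let $R_j$ be the rejection set when $v_j$ is placed in the test position $I$ and the others are used for calibration. For $x\le v_j$, condition (1) reads
$$\frac{\#\{i:v_i\ge x\}}{\ell+1}\le\frac{\alpha N(x)}m,\tag{13}$$
where $N(x)$ is one plus the number of other test scores that are at least $x$. This condition does not depend on $j$.

If $v_j$ is rejected, the threshold is therefore the smallest pooled score $x^*$ satisfying (13). Then $v_j\ge x^*$ and $|R_j|=N(x^*)$. By (13),
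$$\frac1{\ell+1}\sum_{j=0}^\ell\frac{\mathbf 1\{v_j\text{ is rejected in }R_j\}}{|R_j|\vee r}\le\frac\alpha m.$$
Taking expectations gives
$$\frac{\mathbb EF(W_I,W_J,\mathcal O)+\ell\,\mathbb EF(W_J,W_I,\mathcal O)}{\ell+1}\le\frac\alpha m.$$
With (12), this yields $\mathbb EF\le(1+C/L)\alpha/m+C\delta/r$. Multiplying by $m_0$ proves the bound.

**The case $m_0<m/L^2$.** Let $A$ consist of $n+\mathcal H_0$ and $\lceil m/L^2\rceil$ calibration positions, and let $A'$ contain the other calibration positions. A rejected $p$-value is at most $\alpha|R|/m$. Hence $\mathrm{FDR}_r\le|A|\,\mathbb EF$, where now
$$F=\min\left\{\frac1r,\ \frac{\alpha(\ell+1)}{m\,(1+\#\{j\in A':S_j\ge S_I\})}\right\}.$$
Average $F$ over the original arrangement and its $|A'|$ swaps. The result is at most
$$\frac{\alpha(\ell+1)}{m(|A'|+1)}\sum_{j=1}^{|A'|+1}\frac1j\le\frac{CL}m.$$
By (12), $\mathbb EF\le CL/m+C\delta/r$. Since $|A|\le3m/L^2$, the bound follows. ∎

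## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Put $p=\tau(mL)$. We may assume $\alpha\ell sp\ge4m$, since the claim is otherwise trivial. Write $z^{(1)}$ for the first coordinate of $z$, and choose $M>0$ with $P_0(|z^{(1)}|>M)\le m^{-2}$.

**The novelties.** Place them at the test positions $m-2s,m-2s+2,\dots,m$. Shift the first coordinate of the $j$-th one by $3jM$, for $1\le j\le s+1$. Let $A$ be the set of the $s$ positions in the record that lie between consecutive novelties.

**The learner.** With probability at least $1-C/m$, we have $|W_i^{(1)}|\le M$ for all $k<i\le n+m$. On this event, the $j$-th novelty is the only pooled point whose first coordinate is within $M$ of $3jM$. Subtracting the shifts recovers $(T_i)_{i\in A}$ from the unordered sample. The learner forms
$$\mathcal B=\{z:|z^{(1)}|\le M,\ w(T_i,z)>mL\text{ for some }i\in A\},\qquad g(z)=\mathbf 1\{z\in\mathcal B\}-\frac{z^{(1)}}{3M}.$$
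If some slab $\{|z^{(1)}-3jM|\le M\}$ does not contain exactly one pooled point, it uses the empty set in place of $\mathcal B$.

On the event above, nulls in $\mathcal B$ score at least $2/3$, other nulls score in $[-1/3,1/3]$, and novelties score at most $-2/3$. The novelties have $p$-value one, so $R\subset\mathcal H_0$.

**Test points in $\mathcal B$.** Let $N_1=\#\{i\in A:w(T_i,W_i)>mL\}$, which has mean $sp$. Two of its indicators at distance $2j$ have correlation at most $\lambda^{2j-2}$. Thus $\operatorname{Var}N_1\le Csp$, and
$$\mathbb P(N_1<sp/2)\le C/(sp).$$

**Calibration points in $\mathcal B$.** Let $N_0$ be their number, with $\mathcal B$ defined from the true $T_i$. By the definition of $w$, we have $(\nu\otimes P_0)(w>mL)\le p/(mL)$. Hence $\mathbb EP_0(\mathcal B)\le sp/(mL)$.

The set $\mathcal B$ depends only on positions at least $m/2$ beyond the calibration sample. Replacing that sample by an independent copy and using Markov's inequality gives
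$$\mathbb P\Big(N_0>\frac{\alpha\ell sp}{4m}\Big)\le\frac4{\alpha L}+\beta(m-2s)\le\frac C{\alpha L}.$$

Outside the three exceptional events, the $N_1\ge sp/2$ test nulls counted above have $p$-values at most
$$\frac{1+N_0}{\ell+1}\le\frac{\alpha sp}{2m}\le\frac{\alpha N_1}m.$$
BH rejects all of them. ∎

### B.2 Proof of Proposition 4.3

Let $G(x)=P_0(g\ge x)$. Splitting atoms with independent uniform variables gives uniform $U_i$ such that, almost surely, $g(W_i)\ge x$ if and only if $U_i\le G(x)$. Let $V(u)$ and $V'(u)$ count the null test positions and the calibration positions with $U_i\le u$. Their means are $m_0u$ and $\ell u$, and their variances are at most $Cmu$.

Put $\epsilon=r^{-1/5}$, which we may assume is at most $1/2$. Consider the grid $u_j=\min\{1,(1+\epsilon)^j\epsilon r/m\}$, stopped when it reaches one. By Chebyshev's inequality and a union bound, with probability at least $1-C/(\epsilon^4r)=1-C\epsilon$,
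$$V(u_j)\le(\pi_0+\epsilon)mu_j\quad\text{and}\quad V'(u_j)\ge(1-\epsilon)\ell u_j\quad\text{for all }j.$$
By monotonicity, $V(u)\le2\epsilon r+(\pi_0+C\epsilon)\,mV'(u)/\ell$ for all $u$. If $R$ is nonempty, (1) gives $mV'(u)/\ell\le\alpha|R|$ at $u=G(\hat x)$. Dividing by $|R|\vee r$ and taking expectations completes the proof. ∎

## C. Proof of Theorem 5.1

The conditional law of $W_0$ given $T_0$ depends only on $V=(W_{-1}+W_1)/\sqrt{2+2\rho_m^2}$. The $d$ coordinate pairs of $(W_0,V)$ are independent standard bivariate Gaussian vectors with correlation $\lambda_{\rho_m}$. For Gaussian vectors, the maximal correlation is the largest linear correlation, so $\lambda=\lambda_{\rho_m}$, which is bounded away from one. Pinsker's inequality gives
$$\beta(j)^2\le-\tfrac d4\log(1-\rho_m^{2j})\le\frac{d\rho_m^{2j}}{1-\rho_m^2}.$$
Since $d\rho_m^2=O(L)$, Assumption 2 holds with a fixed $C_0$.

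Diagonalising each bivariate covariance shows that $\log w(T_0,W_0)$ has the law of
$$-\frac d2\log(1-\lambda^2)+\frac\lambda2\sum_{j=1}^d(G_j^2-G_j'^2),$$
with independent standard Gaussian variables $G_j,G'_j$. Therefore
$$\frac1L\log\mathbb E\,w(T_0,W_0)^\theta=\frac{d\rho_m^2}L\,\psi_{\rho_m}(\theta)\longrightarrow c\,\psi_\rho(\theta)\tag{14}$$
wherever $\psi_\rho$ is finite. If $c>0$, the limit is $+\infty$ elsewhere.

**Part (i).** If $c<c^*(\rho,a)$, some $\theta>0$ with $\psi_\rho(\theta)<\infty$ satisfies $1-\theta+c\psi_\rho(\theta)<a$. By Markov's inequality and (14),
$$L^2m\,\tau(m/L^{16})\le m^{1-\theta+c\psi_\rho(\theta)+o(1)}=o(r).$$
Theorem 3.2 applies.

**Part (ii).** The function $c\psi_\rho$ is lower semicontinuous, finite and differentiable on an open interval containing zero, and steep at any finite endpoint. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $L^{-1}\log w(T_0,W_0)$ satisfies a large deviation principle at speed $L$. Its rate function is the Legendre transform of $c\psi_\rho$, which is finite and continuous. Since $L^{-1}\log(mL)\to1$,
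$$\tau(mL)=m^{-\kappa+o(1)},\qquad\kappa=\max_{\theta\ge0}\{\theta-c\psi_\rho(\theta)\}.$$
If the maximum is attained at zero, then $\kappa=0<1-a$. If it is attained at $\theta>0$, then $\theta+a-1\le c^*(\rho,a)\psi_\rho(\theta)<c\psi_\rho(\theta)$, and again $\kappa<1-a$.

With $s=\lfloor m/L\rfloor$, we obtain $s\,\tau(mL)/r\to\infty$. By Theorem 4.1, with probability tending to one there are at least $r$ discoveries and all are false. The scores of that construction have no ties almost surely in model (2), so ties play no part in the failure.

**The constant.** With $v=1-a$, the function $(\theta-v)/(\theta+\theta^2)$ is maximised over $\theta>0$ at $\theta=v+\sqrt{v(1+v)}$. Its value there is $(\sqrt{1+v}-\sqrt v)^2$, which is the stated formula for $c^*(0,a)$. ∎
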